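# Beyond the Crossover: A Quasi-Polynomial Gap Between Order Learning and Linear Smoothers on the Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization can fit its surrogate to the observed values or only to their order. In the Gaussian single-index model, the known advantage of order over one-step value regression is a constant factor in the number of evaluations. We determine how large the advantage becomes when the training inputs and a fixed number of candidates are uniform on $\{\pm1\}^d$. Observations are a recoding of a linear score with nondegenerate Gaussian noise, through a continuous, strictly increasing link of at most exponential growth. For small $\epsilon$ and large $d$, a pairwise learner reaches worst-case selection regret $\epsilon$ with the optimal $\Theta(d/\epsilon^2)$ evaluations. We compare it with all surrogates that are linear in the values, including Gaussian processes with any fixed kernel. The best of them needs $\Theta(d^p/\epsilon^2)$ evaluations if the odd part of the link is a polynomial of degree $p$. Otherwise, no polynomial budget drives its regret to zero. For a sigmoid link and $\epsilon=1/d$, it needs $d^{\Theta(\log d)}$ evaluations instead of $\Theta(d^3)$, and no link in the class requires more than $d^{O(\log d)}$. Linear smoothing of the raw ranks also fails at every polynomial budget.

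## 1 Introduction

Bayesian optimization (BO) uses a surrogate to decide which candidate deserves an expensive evaluation (Frazier, 2018). The standard surrogate is a Gaussian process (GP), whose prediction is linear in the observed values once its hyperparameters are fixed. Many design problems have a large number of binary variables (Baptista & Poloczek, 2018).

Selection depends only on how the surrogate orders the candidates, which has motivated training with ranking losses (Tan et al., 2025; Lyu et al., 2026). The OPBO paper (Anonymous, 2026) quantifies the benefit for an increasing recoding of a noisy linear score with Gaussian inputs. Its ranking directions and its one-step value direction have the same limiting regret curve, up to a rescaling of the sample size. The advantage of order is therefore a constant factor, set by a scalar representation difficulty.

This leaves open whether the advantage can grow with the dimension, and whether it survives the best choice of kernel. Lower bounds for prediction error cannot decide either question. With Gaussian inputs, an affine fit can predict the values poorly and still order the candidates correctly.

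We answer both questions in the same noisy model, with the Gaussian coordinates replaced by random signs. For a fixed pool size and links of at most exponential growth, we bound the minimax selection regret of all linear smoothers from above and below. The exponent of $d$ in their budget is the degree of the odd part of the link, whereas for order learning it is one. When that degree is infinite, the gap is superpolynomial, and its largest possible size is quasi-polynomial. The lower bounds come from a rigidity property: a linear smoother that resolves certain near ties must respond almost equally to interactions of low and high odd degree.

## 2 Method

### 2.1 Selection Framework

Fix $\sigma>0$ and a pool size $N\ge2$. For an unknown unit vector $w\in\mathbb R^d$, we observe

$$Y_i=h(S_i),\qquad S_i=w^\top X_i+\sigma G_i,\qquad i=1,\dots,n. \tag{1}$$

The inputs $X_i$ and the candidates $X^c_1,\dots,X^c_N$ are uniform on $\{\pm1\}^d$, the $G_i$ are standard normal, and all are independent.

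A *surrogate* $\hat f:\{\pm1\}^d\to\mathbb R$ is computed from the pairs $(X_i,Y_i)$ and an independent seed. It selects the smallest index $\hat j$ that minimizes $\hat f(X_j^c)$. Following OPBO, we measure its regret on the latent scale:

$$R(\hat f,w)=\mathbb E\Big[w^\top X^c_{\hat j}-\min_j w^\top X^c_j\Big]. \tag{2}$$

**Definition 1 (Admissible Link and Odd Degree).** A link $h$ is *admissible* if it is continuous, strictly increasing, and satisfies $|h(s)|\le Ae^{A|s|}$ for some $A$. Its *odd degree* $p(h)$ is the degree of $h_{\rm odd}(s)=(h(s)-h(-s))/2$ if this function is a polynomial, and $\infty$ otherwise.

All links below are admissible. Positive constants $c,C$ and implied constants may depend on $(h,\sigma,N)$ and may change between lines. A subscript $k$ allows dependence on $k$ as well.

### 2.2 Linear Surrogates

**Definition 2 (Linear Value and Rank Surrogates).** A *linear value surrogate* has the form

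$$\hat f(x)=\lambda_0(x)+\sum_{i=1}^n\lambda_i(x)Y_i, \tag{3}$$

where the functions $\lambda_i$ may depend arbitrarily on $X_1,\dots,X_n$, the seed, $h$, and $\sigma$. A *linear rank surrogate* has the same form with $Y_i$ replaced by its rank $R_i\in\{1,\dots,n\}$.

The dependence on $x$ is unrestricted. The value class contains least squares, kernel ridge regression, and nearest-neighbor averages. It also contains the posterior mean, the confidence bounds, and the Thompson samples of any GP with fixed hyperparameters. The rank class contains the initial Pairwise direction of OPBO, which is proportional to $\sum_i(2R_i-n-1)X_i$.

We write $\mathcal R_{\rm val}(n,d)$, $\mathcal R_{\rm rank}(n,d)$, and $\mathcal R_{\rm all}(n,d)$ for $\inf_{\hat f}\sup_{\|w\|=1}R(\hat f,w)$ over these two classes and over all surrogates.

### 2.3 Order-Based Surrogate

Let $\Phi$ be the standard normal distribution function and $\psi(s)=\Phi(s/(\sqrt2\sigma))$. Given the inputs, $Y_i>Y_l$ with probability $\psi(w^\top(X_i-X_l))$. Algorithm 1 is the RankNet update (Burges et al., 2005) with the logistic function replaced by $\psi$. It uses $\sigma$ but not $h$.

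> **Algorithm 1: Pairwise Order Learning**
>
> Set $v_1=0$, $\mu=\psi'(4)$, and $T=\lfloor n/2\rfloor$. For $t=1,\dots,T$:
>
> 1. Set $Z_t=X_{2t-1}-X_{2t}$ and $B_t=\mathbf 1\{Y_{2t-1}>Y_{2t}\}$.
> 2. Let $v_{t+1}$ be the projection of $v_t-(\mu t)^{-1}\big(\psi(v_t^\top Z_t)-B_t\big)Z_t$ onto the unit ball.
>
> Return $\hat f(x)=v_{T+1}^\top x$.

## 3 Theoretical Analysis

We first establish the rate of order learning, then the rates of linear surrogates, and finally describe the obstruction that separates them. All proofs are in Appendix B.

### 3.1 What Order Learning Achieves

**Proposition 3 (Optimality of Order Learning).** *For $n\ge1$ and $d\ge2$, Algorithm 1 satisfies*

$$c\min\{1,\sqrt{d/n}\}\le\mathcal R_{\rm all}(n,d)\le\sup_{\|w\|=1}R(\hat f,w)\le C\min\{1,\sqrt{d/n}\},$$

*with constants that depend only on $\sigma$ and $N$.*

Discarding the values thus costs at most a constant factor. This baseline uses standard arguments. Our main results concern linear surrogates.

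### 3.2 The Exact Exponent of Value Regression

**Theorem 4 (Odd Degree Determines the Budget).** *Let $h$ be admissible and $p=p(h)$.*

*(a) If $p<\infty$, then for all $n\ge1$ and $d\ge C$,*

$$c\min\{1,\sqrt{d^p/n}\}\le\mathcal R_{\rm val}(n,d)\le C\min\{1,\sqrt{d^p/n}\}. \tag{4}$$

*(b) If $p=\infty$, then $\liminf_{d\to\infty}\mathcal R_{\rm val}(d^k,d)>0$ for every integer $k\ge1$.*

The representation difficulty $\mathcal D_{\rm val}(h)$ of OPBO does not control this exponent. For $h(s)=s+\theta s^3$ with small $\theta>0$, the difficulty is arbitrarily close to its minimum $\sigma^2$. With Gaussian inputs, one-step value regression then beats both initial ranking directions of OPBO. On the hypercube, every fixed kernel needs order $d^3$ evaluations for small regret, while Algorithm 1 needs order $d$.

### 3.3 The Largest Possible Gap

The next result describes how the regret floor falls as the budget exponent grows.

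**Theorem 5 (Regret at Budget $d^k$).** *Let $k\ge1$ be an integer and $d\ge24k^2$.*

*(a) For every admissible link, $\mathcal R_{\rm val}(d^k,d)\le Ce^{-ck}$.*

*(b) For $h=\Phi$, $\mathcal R_{\rm val}(d^k,d)\ge e^{-Ck}$.*

*(c) For $h(s)=e^{\theta s}$ with $\theta>0$, $(Ck)^{-k/2}\le\mathcal R_{\rm val}(d^k,d)\le(C/k)^{k/2}$.*

Let $n_{\rm val}(\epsilon,d)$ be the least $n$ with $\mathcal R_{\rm val}(n,d)\le\epsilon$.

**Corollary 6 (Quasi-Polynomial Separation).** *As $\epsilon\to0$, uniformly in $d\ge\log^3(1/\epsilon)$, every admissible link has $n_{\rm val}(\epsilon,d)\le d^{O(\log(1/\epsilon))}$, and*

$$n_{\rm val}(\epsilon,d)=\begin{cases}d^{\Theta(\log(1/\epsilon))},&h=\Phi,\\[2pt] d^{(2+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)},&h(s)=e^{\theta s}.\end{cases}$$

*Algorithm 1 needs $\Theta(d/\epsilon^2)$ evaluations in both cases.*

Increasing affine recodings do not change $\mathcal R_{\rm val}$. The second formula therefore applies to every nonlinear link $h_z$ in the controlled experiments of OPBO, however small $z>0$ is.

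### 3.4 Regression on Ranks

Replacing values by ranks makes any surrogate invariant to $h$. Invariance alone does not close the gap.

**Theorem 7 (Rank Targets Leave a Regret Floor).** *For every admissible link and every integer $k\ge1$,*

$$\liminf_{d\to\infty}\ \min_{n\le d^k}\mathcal R_{\rm rank}(n,d)>0.$$

This holds even for affine $h$. In particular, the guarantee of OPBO for the initial Pairwise direction does not transfer to the hypercube, with or without a kernel. The theorem is consistent with that paper's observation that direct ranking losses outperform regression on rank-derived targets, although its neural surrogates are outside our class.

### 3.5 From Near Ties to High-Degree Interactions

For $h(s)=s+s^3$, the population least-squares slope has entries $(4+3\sigma^2)w_i-2w_i^3$. Trading two coordinates of weight $a$ for one of weight $2a$ preserves the latent score but changes this fit. The fit then misorders a pair of candidates separated only by a small further weight $\delta$. We show that no linear surrogate can repair all such pairs cheaply.

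Let $\bar h(s)=\mathbb Eh(s+\sigma G)$ with $G$ standard normal, and let $g$ be the odd part of $\bar h$. Define the commuting operators

$$\mathsf C_bF(s)=\frac{F(s+b)+F(s-b)}2,\qquad \mathsf S_bF(s)=\frac{F(s+b)-F(s-b)}2.$$

**Definition 8 (Test Vector).** For odd $k\ge3$, a *test vector of degree $k$* is a unit vector with nonzero entries of the form

$$u=(\underbrace{a,\dots,a}_{k-1},\,2a,\,\delta,\,v_1,\dots,v_\ell),\qquad a,\delta>0,\quad\ell\ge1.$$

Let $r=k+1+\ell$ be its length and $q$ the number of distinct absolute values among its entries. With $\mathsf P=\prod_i\mathsf C_{v_i}$, set

$$\beta_j=\mathsf S_a^{j-1}\mathsf S_{2a}\mathsf C_a^{k-j}\mathsf C_\delta\mathsf Pg(0),\qquad \beta(u,g)=\min_{j=3,5,\dots,k}|\beta_j|. \tag{5}$$

Its *orbit* $\mathcal O$ consists of all signed permutations of $(u,0,\dots,0)\in\mathbb R^d$.

The number $\beta_j$ is a degree-$j$ Fourier coefficient of $z\mapsto g(u^\top z)$.

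**Proposition 9 (Lower Bound on One Orbit).** *There is a constant $C$ with the following property. Let $u$ be a test vector of degree $k$, let $d\ge4r$, and put $Q=\binom dk$. If*

$$\delta\le e^{-Cr}\min\{\beta(u,g),\,(1+n/Q)^{-1/2}\}, \tag{6}$$

*then every linear value surrogate has regret at least $\delta(Cq)^{-r}$ on average over $w\in\mathcal O$.*

Because a single orbit is hard, the lower bound also holds for a kernel tuned with knowledge of $w$ up to signs and permutation.

## 4 Conclusion

In the noisy single-index model with uniform binary inputs, the advantage of order learning over linear smoothers ranges from a constant factor to a quasi-polynomial one. The odd degree of the link determines the exponent of the dimension in the smoothers' budget. Neither a better fixed kernel nor raw rank targets remove the gap, while fitting the comparisons directly attains the minimax rate.

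**AI use statement.** This manuscript was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

## A Related Work

The closest work is OPBO (Anonymous, 2026), from which we take the observation model, the latent regret, and the comparison among value targets, rank targets, and ranking losses. Its theory treats particular affine estimators under Gaussian inputs. Lyu et al. (2026) compare upper bounds on ranking error for ranking and regression losses. Our separation rests on a lower bound for a whole class of regression methods.

Least squares recovers a single-index direction under Gaussian and, more generally, elliptical inputs (Brillinger, 1983; Li & Duan, 1989). For sufficiently regular densities, score-weighted averages are linear in the values and do the same (Stoker, 1986). Ai et al. (2014) and Goldstein & Wei (2019) study the bias of the standard estimator for non-Gaussian inputs, and sparse directions are known to be difficult there. We determine the cost of removing this bias by any linear smoother on the hypercube.

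Kernel lower bounds based on dimension or polynomial approximation mainly concern squared prediction error (Kamath et al., 2020; Ghorbani et al., 2021). Recent minimax results on the hypercube also concern estimation of the regression function (Biau, 2026). Dimension counting cannot give our results, because a single $d$-dimensional space of functions represents every ordering in our model exactly.

Our proofs borrow symmetrization from Minsky & Papert (1969) and the low-degree estimator from Linial et al. (1993). Algorithm 1 is a GLM-tron update (Kakade et al., 2011) on differences, analyzed as in Nemirovski et al. (2009). The main new step is Lemma 13.

## B Proofs

### B.1 Preliminaries

Write $\chi_U(x)=\prod_{j\in U}x_j$, and let $\varphi_\sigma$ be the density of $\sigma G$. For unit $w$, we have $\mathbb P(|w^\top X|>t)\le2e^{-t^2/2}$ and $\mathbb E(w^\top X)^4\le3$. Hence $\mathbb EY^2\le C$, and every surrogate has regret at most $C$.

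For $r\ge1$ and $|s|\le\sqrt r$,

$$|g'(s)|\le e^{Cr},\qquad \mathbb Eh(s+\sigma G)^4\le e^{Cr},\qquad \operatorname{Var}h(s+\sigma G)\ge e^{-Cr}. \tag{7}$$

The first two bounds follow from the growth condition. For the third, the variance is at least $(h(1)-h(-1))^2\,\mathbb P(s+\sigma G>1)\,\mathbb P(s+\sigma G<-1)$. Since $\bar h'(s)=\int\varphi_\sigma(y-s)\,dh(y)$, we also have

$$g'(s)\ge ce^{-s^2/\sigma^2}\quad\text{for all }s. \tag{8}$$

For any function $F$, the definition of $\hat j$ gives

$$F(X^c_{\hat j})-\min_jF(X^c_j)\le\sum_{j=1}^N|\hat f(X_j^c)-F(X_j^c)|. \tag{9}$$

**Lemma 10 (Two-Sided Fluctuations).** *If $\mathbb EZ=0$, $\mathbb EZ^2\ge1/B$, and $\mathbb EZ^4\le B$ with $B\ge1$, then $\mathbb P(Z>\eta)\ge\eta$ and $\mathbb P(Z<-\eta)\ge\eta$ for $\eta=B^{-5}/16$.*

*Proof.* Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge B^{-2}$. The positive and negative parts of $Z$ therefore each have mean at least $B^{-2}/2$ and second moment at most $B$. By the Paley–Zygmund inequality, each exceeds $B^{-2}/4$ with probability at least $B^{-5}/16$. □

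### B.2 Proof of Proposition 3

**Upper bound.** Fix $\|v\|\le1$, put $y=v-w$, and let $Z=X_1-X_2$. Then $\mathbb E(y^\top Z)^2=2\|y\|^2$ and $\mathbb E(y^\top Z)^4\le12\|y\|^4$. The event that $|v^\top Z|>4$ or $|w^\top Z|>4$ has probability at most $4e^{-4}<1/12$. By Cauchy–Schwarz, it contributes at most $\|y\|^2$ to $\mathbb E(y^\top Z)^2$. Since $\psi$ is increasing,

$$\mathbb E\big[(\psi(v^\top Z)-\psi(w^\top Z))\,y^\top Z\big]\ge\mu\|y\|^2.$$

Projection does not increase the distance to $w$, and $\mathbb E\|Z\|^2=2d$. Thus $D_t=\mathbb E\|v_t-w\|^2$ satisfies

$$D_{t+1}\le(1-2/t)D_t+\frac{2d}{\mu^2t^2}.$$

Induction gives $D_{t+1}\le2d/(\mu^2t)$. Apply (9) with $F(x)=w^\top x$.

**Lower bound.** Let $\xi$ be uniform on $\{\pm1\}^{d-1}$, and set

$$w=\Big(\sqrt{1-\delta^2},\ \frac{\delta\xi}{\sqrt{d-1}}\Big),\qquad \delta^2=\min\Big\{1,\frac{\sigma^2(d-1)}{72Nn}\Big\},\qquad\lambda=\frac{n\delta^2}{\sigma^2(d-1)}\le\frac1{72N}.$$

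Given the data and all other coordinates of $\xi$, the posterior mean of $\xi_j$ has the law of $\tanh(\lambda\xi_j+\sqrt\lambda G)$. Its second moment is at most $\lambda^2+\lambda\le2\lambda$. By Jensen's inequality, $\bar\xi=\mathbb E[\xi\mid\text{data}]$ satisfies $\mathbb E\|\bar\xi\|^2\le2\lambda(d-1)$.

Condition on the event, of probability $2^{1-N}$, that all candidates share their first coordinate. Let $W_j$ denote their remaining coordinates. Then

$$|\mathbb E\,\xi^\top W_{\hat j}|=|\mathbb E\,\bar\xi^\top W_{\hat j}|\le(N\mathbb E\|\bar\xi\|^2)^{1/2}\le\tfrac16\sqrt{d-1}.$$

Khintchine's inequality gives

$$-\mathbb E\min_j\xi^\top W_j\ge\tfrac12\mathbb E|\xi^\top(W_1-W_2)|\ge\tfrac13\sqrt{d-1}.$$

The average regret is therefore at least $2^{1-N}\delta/6$. □

### B.3 Near-Tie Comparisons

Fix a test vector $u$ of degree $k$ and a dimension $d\ge4r$. Let $x,x'$ be the first two candidates. Let $\mathcal F$ be generated by $x,x'$, the training inputs, and the seed. The joint law of these variables does not depend on $w$.

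Call the pair *misordered* if $w^\top x>w^\top x'$ and $\hat f(x)\le\hat f(x')$, or if $w^\top x<w^\top x'$ and $\hat f(x)>\hat f(x')$. Let $\operatorname{err}(w)$ be the probability of this event given $\mathcal F$, when the true direction is $w$.

Let $D=\{j:x_j\ne x_j'\}$, and call $D$ *balanced* if $d/3\le|D|\le2d/3$. By Chebyshev's inequality, this has probability at least $1-9/d\ge1/2$. When $D$ is balanced, draw independent uniform subsets $I\subseteq D$ and $J\subseteq D^c$ of sizes $k+1$ and $r$. Define

$$\mathcal W=\{w\in\mathcal O:\ \operatorname{supp}w\subseteq I\cup J,\ \ |w^\top(x-x')|=2\delta\}.$$

This set is closed under negation, and it is nonempty because we may place $\delta$ in $I$ and all other entries in $J$. When $D$ is not balanced, set $\mathcal W=\emptyset$.

**Lemma 11 (Localization).** *Suppose that, with probability at least $1/16$, some $w\in\mathcal W$ has $\operatorname{err}(w)\ge\eta$. Then the average regret over $\mathcal O$ is at least $\delta\eta(Cq)^{-r}$.*

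*Proof.* Put $\operatorname{err}_\delta(w)=\operatorname{err}(w)\mathbf 1\{|w^\top(x-x')|=2\delta\}$. The better member of a misordered pair is never selected. Independently, with probability $2^{-r(N-2)}$, all other candidates maximize $w^\top z$ over the cube. Hence

$$R(\hat f,w)\ge2\delta\,2^{-r(N-2)}\,\mathbb E\operatorname{err}_\delta(w).$$

Given $\mathcal F$ with $D$ balanced, a fixed set of $r$ coordinates lies in $I\cup J$ with probability at most $(3r/d)^r$. Therefore

$$\frac\eta{16}\le\mathbb E\sum_{w\in\mathcal W}\operatorname{err}_\delta(w)\le\Big(\frac{3r}d\Big)^r\sum_{w\in\mathcal O}\mathbb E\operatorname{err}_\delta(w).$$

The claim follows from $|\mathcal O|\le\binom dr(2q)^r\le(2eqd/r)^r$. □

For $\nu\in\mathbb R^n$ and $0\le j\le k+1$, define the *response at degree $j$* by

$$\zeta_j=\binom{k+1}j^{-1}\sum_{U\subseteq I,\ |U|=j}\chi_U(x)\sum_{i=1}^n\nu_i\chi_U(X_i). \tag{10}$$

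**Lemma 12 (The Top Response Is Small).** *Let $\nu$ be $\mathcal F$-measurable. With probability at least $1/8$, the set $D$ is balanced and $|\zeta_k|\le C^k\sqrt{1+n/Q}\,\|\nu\|$.*

*Proof.* We use the following consequence of Tikhomirov (2018, Theorem 1, with fourth moments). Let $\Xi_1,\dots,\Xi_{n'}$ be i.i.d. centered isotropic vectors in $\mathbb R^Q$, where $n'\ge2Q$. Suppose that $\|\Xi_i\|^2=Q$ and that $\mathbb E\langle\Xi_i,y\rangle^4\le B$ for all unit $y$. Then $\|\sum_i\Xi_i\Xi_i^\top\|\le C_0\sqrt B\,n'$ with probability at least $1-1/Q$, where $C_0$ is absolute.

Take $\Xi_i=(\chi_U(X_i))_{|U|=k}$. Bonami's lemma (O'Donnell, 2014, Chapter 9) states that $\mathbb EF^4\le9^k(\mathbb EF^2)^2$ for every $F$ of degree at most $k$ on the cube, so we may take $B=9^k$. Add independent inputs if $n<2Q$. We obtain, with probability at least $1/2$ and simultaneously for all $\nu$,

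$$\sum_{|U|=k}\Big(\sum_i\nu_i\chi_U(X_i)\Big)^2\le C^k(n+Q)\|\nu\|^2.$$

This event is independent of $D$. If $D$ is balanced, then $\binom{|D|}k\ge(d/(3k))^k\ge Q/(3e)^k$. A uniform $k$-subset of $I$ is a uniform $k$-subset of $D$. On the two events, Jensen's inequality thus gives

$$\mathbb E[\zeta_k^2\mid\mathcal F]\le C^k(1+n/Q)\|\nu\|^2.$$

Markov's inequality completes the proof. □

The next lemma is deterministic. Its remainder $\Gamma$ is needed only for Theorem 7.

**Lemma 13 (Rigidity).** *Let $D$ be balanced, and let $g$ be any odd function that is $L$-Lipschitz on $[-\sqrt r,\sqrt r]$. Put $V(w)=\sum_i\nu_ig(w^\top X_i)$. Let $\Gamma:\mathcal W\to\mathbb R$ satisfy $|\Gamma|\le K$ and $|\Gamma(w)-\Gamma(w')|\le K\|w-w'\|_1$. Suppose that, for some $\eta>0$,*

$$\operatorname{sign}\big(w^\top(x-x')\big)\,\big(V(w)+\Gamma(w)\big)\ge\eta\quad\text{for all }w\in\mathcal W. \tag{11}$$

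*Put $\kappa=1+2K/\eta$. If $\kappa\delta\le\min\{1,\beta(u,g)/(4^kL)\}$, then*

$$|\zeta_k|\ge\frac{\eta}{2^{k+2}L\delta}.$$

*Proof.* Write $k=2m+1$, $\mathsf C=\mathsf C_a$, $\mathsf S=\mathsf S_a$, and $M=\max\{|\zeta_1|,|\zeta_3|,\dots,|\zeta_k|\}$. Let $\mathcal L$ be the linear functional on polynomials in $\rho$ of degree at most $k+1$ with $\mathcal L[\rho^j]=\zeta_j$.

**Random near ties.** Fix $0\le t\le m-1$. For $s=\pm1$, form the list

$$\underbrace{a,\dots,a}_{t+2},\ \underbrace{-a,\dots,-a}_{t},\ -2a,\ s\delta.$$

Assign its $2t+4\le k+1$ entries to distinct, uniformly random coordinates $j\in I$, multiplying each by $x_j$. Place the remaining entries of $u$ in $J$ with independent uniform signs. Call the resulting vector $w_s$, and use the same randomness for both values of $s$. The list sums to $s\delta$. Hence $w_s^\top(x-x')=2s\delta$, $w_s\in\mathcal W$, and $\|w_+-w_-\|_1=2\delta$.

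For $z=\pm1$, the operator $\mathsf C_b+z\mathsf S_b$ is translation by $zb$. Therefore

$$g(w^\top X_i)=\prod_j(\mathsf C_{w_j}+X_{ij}\mathsf S_{w_j})\,g(0).$$

Averaging the signs in $J$ removes their $\mathsf S$ terms. Any $j$ entries of the list occupy a uniform $j$-subset of $I$. Expanding the product and using (10), we get $\mathbb EV(w_s)=P_t+sE_t$, where

$$P_t=\mathcal L[\mathsf C_\delta\mathsf A_tg(0)],\qquad E_t=\mathcal L[\rho\,\mathsf S_\delta\mathsf A_tg(0)],$$

$$\mathsf A_t=(\mathsf C^2-\rho^2\mathsf S^2)^t\,(\mathsf C+\rho\mathsf S)^2(\mathsf C_{2a}-\rho\mathsf S_{2a})\,\mathsf C^{2(m-1-t)}\mathsf P.$$

Each $\mathsf C_b$ preserves the parity of a function, and each $\mathsf S_b$ reverses it. Since $g$ is odd, only odd powers of $\rho$ survive evaluation at zero.

**Exact ties have a small response.** The expansion of $E_t$ has at most $2^k$ terms. Each coefficient is a signed average of values $\mathsf S_\delta g(y)$ with $|y|+\delta\le\|u\|_1\le\sqrt r$. Thus $|E_t|\le2^kL\delta M$.

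With $\Gamma_s=\mathbb E\Gamma(w_s)$, averaging (11) gives

$$P_t+E_t+\Gamma_+\ge\eta,\qquad P_t-E_t+\Gamma_-\le-\eta.$$

Subtraction gives $E_t\ge\eta-K\delta\ge\eta/2$, because $\kappa\delta\le1$. The same two inequalities give $|P_t|\le E_t+K\le\kappa E_t$. Consequently,

$$M\ge\frac{\eta}{2^{k+1}L\delta},\qquad |P_t|\le2^k\kappa L\delta M. \tag{12}$$

**Consecutive odd degrees have nearly equal responses.** The identities $\mathsf S_{2a}=2\mathsf C\mathsf S$ and $\mathsf C_{2a}=\mathsf C^2+\mathsf S^2$ show that the part of $(\mathsf C+\rho\mathsf S)^2(\mathsf C_{2a}-\rho\mathsf S_{2a})$ that is odd in $\rho$ equals

$$\rho\,(2\mathsf C\mathsf S\mathsf C_{2a}-\mathsf C^2\mathsf S_{2a})-\rho^3\mathsf S^2\mathsf S_{2a}=(\rho-\rho^3)\,\mathsf S^2\mathsf S_{2a}.$$

For $0\le j\le m-1$, the binomial theorem gives

$$\sum_{t=0}^j(-1)^t\binom jt(\mathsf C^2-\rho^2\mathsf S^2)^t\,\mathsf C^{2(m-1-t)}=\rho^{2j}\mathsf S^{2j}\mathsf C^{2(m-1-j)}.$$

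Combining these two identities with (5),

$$\sum_{t=0}^j(-1)^t\binom jtP_t=\beta_{2j+3}\,(\zeta_{2j+1}-\zeta_{2j+3}). \tag{13}$$

By (12), (13), and the assumption on $\delta$,

$$\sum_{j=0}^{m-1}|\zeta_{2j+1}-\zeta_{2j+3}|\le\frac{2^{m+k}\kappa L\delta}{\beta(u,g)}\,M\le\frac M2.$$

Hence $|\zeta_k|\ge M/2$, and the first bound in (12) finishes the proof. □

### B.4 Proof of Proposition 9

Write $\hat f(x)-\hat f(x')=\nu_0+\sum_{i=1}^n\nu_iY_i$, with $\mathcal F$-measurable coefficients, and let $\nu=(\nu_1,\dots,\nu_n)$. Work on the event of Lemma 12. We show that some $w\in\mathcal W$ has $\operatorname{err}(w)\ge\eta$, for a deterministic $\eta\ge e^{-Cr}$.

If $\nu=0$, the comparison does not depend on $w$, so $\operatorname{err}(w)=1$ or $\operatorname{err}(-w)=1$ for each $w\in\mathcal W$. Otherwise, rescale the difference so that $\|\nu\|=1$. Its conditional mean is

$$m(w)=\nu_0+\sum_i\nu_i\bar h(w^\top X_i).$$

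The $Y_i$ are conditionally independent. By (7), the centered difference has variance at least $e^{-Cr}$ and fourth moment at most $e^{Cr}$. Let $\eta\ge e^{-Cr}$ be given by Lemma 10.

Suppose that $\operatorname{err}(w)<\eta$ for every $w\in\mathcal W$. Then $\operatorname{sign}(w^\top(x-x'))\,m(w)\ge\eta$ on $\mathcal W$, since otherwise a fluctuation beyond $\eta$ in the wrong direction would misorder the pair. Apply this to $w$ and $-w$. Since $(m(w)-m(-w))/2=V(w)$, condition (11) holds with $\Gamma=0$.

By (7), we may take $L\le e^{Cr}$. If the constant in (6) is large enough, Lemma 13 applies with $K=0$. Together with Lemma 12, it gives

$$\frac{\eta}{2^{k+2}L\delta}\le|\zeta_k|\le C^k\sqrt{1+n/Q}.$$

This contradicts (6), again for a large enough constant. Lemma 11 now gives the result. □

### B.5 Construction of Test Vectors

**Lemma 14 (Nonvanishing Coefficients).** *Let $k\ge3$ be odd.*

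*(i) If $p(h)\ge k$, then for every $0<\delta\le c_k$ there is a test vector of degree $k$ with $r\le C_k$ and $\beta(u,g)\ge c_k$.*

*(ii) If $h(s)=e^{\theta s}$ or $h=\Phi$, then for every $0<\delta\le c/\sqrt k$ there is a test vector of degree $k$ with $r=k+3$ and $q\le4$. It satisfies $\beta(u,g)\ge(Ck)^{-k/2}$ in the first case and $\beta(u,g)\ge C^{-k}$ in the second.*

*Proof of (i).* Let $\mathsf H_tF(s)=\mathbb EF(s+\sqrt tG)$ and $\omega_i=(\mathsf H_1g)^{(i)}(0)$. Then $\omega_i$ is a positive multiple of the $i$th Hermite coefficient of $h_{\rm odd}$ under $\mathcal N(0,1+\sigma^2)$. Since the Hermite polynomials are complete and $p(h)\ge k$, there is an odd $i\ge k$ with $\omega_i\ne0$.

For $(a,b)\in\mathbb R\times\mathbb R^i$ near zero and $j=3,5,\dots,k$, define the smooth function

$$B_j(a,b)=\mathsf S_a^{j-1}\mathsf S_{2a}\mathsf C_a^{k-j}\,\mathsf C_{b_1}\cdots\mathsf C_{b_i}\,\mathsf H_tg(0),\qquad t=1-(k+3)a^2-\|b\|^2.$$

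By the heat equation, its Taylor series is obtained by substituting $\omega_l$ for each power $T^l$ in $F_j(aT)\prod_{l=1}^iF(b_lT)$, where

$$F_j(y)=\sinh^{j-1}(y)\sinh(2y)\cosh^{k-j}(y)\,e^{-(k+3)y^2/2}=2y^j\Big(1-\frac{j+3}3y^2+\cdots\Big),$$

$$F(y)=\cosh(y)\,e^{-y^2/2}=1-\frac{y^4}{12}+\cdots.$$

Write $i=j'+4l$ with $j'\in\{j,j+2\}$ and $l\ge0$. The coefficient of $a^{j'}b_1^4\cdots b_l^4$ in $B_j$ is a nonzero multiple of $\omega_i$. Every $B_j$ thus has a nonzero Taylor series, and so does their product. Choose $(a,b)$ with $t>0$ where this product is nonzero. Each $B_j$ is odd in $a$, so we may take $a>0$.

Replace $\mathsf H_t$ by $(\mathsf C_{\sqrt{t/\ell'}})^{\ell'}$. As $\ell'\to\infty$, the resulting numbers converge to $B_j(a,b)$ by the central limit theorem. Uniform integrability follows from the growth condition and sub-Gaussian tails. Fix $\ell'$ for which all of them are nonzero.

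Let $v$ consist of the nonzero $b_l$ and $\ell'$ copies of $\sqrt{t/\ell'}$. Insert the entry $\delta$, and multiply $v$ by $\sqrt{1-\delta^2/\|v\|^2}$ to restore unit norm. Continuity at $\delta=0$ proves (i).

*Proof of (ii).* Take $a=\alpha/\sqrt k$ with a constant $0<\alpha\le1/20$. For $\delta\le a$, take $v=(b,b)$ with $b>0$ chosen so that $\|u\|=1$. Then $b\ge1/2$.

For the exponential link, $g(s)=e^{\theta^2\sigma^2/2}\sinh(\theta s)$. Each $\mathsf C$ factor contributes a hyperbolic cosine, and each $\mathsf S$ factor a hyperbolic sine. Thus $\beta_j\ge(\theta a)^j\ge(Ck)^{-k/2}$.

For $h=\Phi$, put $\tau^2=1+\sigma^2$. Then

$$g(s)=\Phi(s/\tau)-\frac12=\frac1\pi\int_0^\infty\sin(ts)\,e^{-\tau^2t^2/2}\,\frac{dt}t, \tag{14}$$

and therefore

$$\pi|\beta_j|=\Big|\int_0^\infty\sin^{j-1}(at)\sin(2at)\cos^{k-j}(at)\cos(\delta t)\cos^2(bt)\,e^{-\tau^2t^2/2}\,\frac{dt}t\Big|.$$

The integrand is nonnegative on $[0,\pi/(2a)]$. On the subinterval $[\sqrt k,\sqrt k+2\pi]\subseteq[\sqrt k,5\sqrt k]$, each of the first $k+1$ trigonometric factors is at least $\alpha/2$. The integral of $\cos^2(bt)$ there is at least $\pi-1/(2b)\ge2$. This subinterval contributes at least $(c_0\alpha^2)^k$, where $c_0$ depends only on $\sigma$.

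The range $t>\pi/(2a)$ contributes at most $e^{-k/\alpha^2}$ in absolute value. Choosing $\alpha$ so that $e^{-1/\alpha^2}\le c_0\alpha^2/2$ gives $|\beta_j|\ge C^{-k}$. □

### B.6 Proofs of Theorems 4 and 5 and Corollary 6

**Lower bounds in Theorem 4.** For $p=1$, use Proposition 3. For odd $3\le k\le p$, apply Proposition 9 to the vector in Lemma 14(i), with $\delta=c_k\min\{1,\sqrt{d^k/n}\}$ and $c_k$ small. This gives

$$\mathcal R_{\rm val}(n,d)\ge c_k\min\{1,\sqrt{d^k/n}\}\qquad(d\ge C_k).$$

Take $k=p$ for part (a), and arbitrarily large odd $k$ for part (b).

**Lower bounds in Theorem 5.** For part (b), use Lemma 14(ii) at degree $k'=2k+1$. The assumption $d\ge24k^2$ gives $d\ge4r$ and $Q\ge(d/k')^{k'}\ge d^k=n$. Proposition 9 then applies with $\delta=e^{-Ck}$.

For part (c), let $k'$ be the smallest odd integer that is at least $\max\{k,3\}$. Then $k'\le k+2$, $d\ge4r$, and $n/Q\le(k')^{k'}$. Proposition 9 applies with $\delta=(Ck)^{-k/2}$.

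**Upper bounds.** Put $g_w(x)=g(w^\top x)$, and let $\Pi_{>k}$ be the projection onto Fourier degrees above $k$. For $k\le d$, use the linear value surrogate

$$\hat f(x)=\sum_{|U|\le k,\ |U|\text{ odd}}\chi_U(x)\,\frac1n\sum_iY_i\chi_U(X_i).$$

The Fourier expansion of $g_w$ consists of the odd-degree terms of $\bar h(w^\top x)$. Each estimated coefficient is unbiased with variance at most $C/n$. Hence

$$\Delta^2:=\mathbb E\|\hat f-g_w\|_2^2\le\frac Cn\Big(\frac{ed}k\Big)^k+\|\Pi_{>k}g_w\|_2^2. \tag{15}$$

If $\inf g'>0$, then (9) with $F=g_w$ gives $R(\hat f,w)\le C\Delta$.

For $p<\infty$, the function $g$ is a polynomial of degree $p$. Its derivative is a positive polynomial by (8), so $\inf g'>0$. Taking $k=p$ removes the last term of (15) and completes Theorem 4.

For the exponential link, $\inf g'>0$ as well. We have $e^{\theta w^\top x}=\prod_j(\cosh\theta w_j+x_j\sinh\theta w_j)$, so its squared Fourier coefficients of degree $l$ sum to at most $e^{\theta^2}\theta^{2l}/l!$. At $n=d^k$, both terms of (15) are at most $(C/k)^k$. This completes Theorem 5(c).

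For a general link, first consider $x\mapsto e^{\mathrm itw^\top x}$. The squared moduli of its Fourier coefficients form the law of a random set that contains each $j$ independently with probability $\sin^2(tw_j)$. These probabilities sum to at most $t^2$. Chernoff's bound gives

$$\|\Pi_{>k}e^{\mathrm itw^\top x}\|_2^2\le e^{-k+(e-1)t^2}\le e^{-k/2}\qquad(t^2\le k/4).$$

Fourier inversion of $\varphi_\sigma$, split at $t^2=k/4$, now yields $\|\Pi_{>k}\varphi_\sigma(y-w^\top x)\|_2\le Ce^{-ck}$ for every $y$. The same norm is at most $Ce^{-cy^2}$, by the sub-Gaussian tail of $w^\top x$. Take the geometric mean of these bounds and integrate against $|h(y)|\,dy$. This gives $\|\Pi_{>k}g_w\|_2\le Ce^{-ck}$. Thus $\Delta\le Ce^{-c_1k}$ at $n=d^k$, for a constant $c_1>0$.

Finally, split according to whether $\max_j|w^\top X_j^c|\le T$. Equations (8) and (9) give

$$R(\hat f,w)\le C\Delta e^{T^2/\sigma^2}+Ce^{-T^2/4}.$$

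Choosing $T^2=c_1\sigma^2k/2$ proves Theorem 5(a).

**Corollary 6.** The quantity $\mathcal R_{\rm val}(n,d)$ is nonincreasing in $n$, since observations can be ignored. Solve the bounds of Theorem 5 for $k$. In the exponential case, $\frac k2\log k+O(k)=\log(1/\epsilon)$ gives the stated exponent. In every case $k=O(\log(1/\epsilon))$, so $d\ge24k^2$ holds for small $\epsilon$. The claim about Algorithm 1 follows from Proposition 3. □

### B.7 Proof of Theorem 7

It suffices to treat odd $k\ge3$. Use a test vector with $\ell=1$, so that $r=k+2$. We choose $a$ and $\delta$ below. Write

$$\hat f(x)-\hat f(x')=\nu_0+T,\qquad T=\frac1n\sum_i\nu_iR_i.$$

The ranks have a constant sum, so we may assume $\sum_{i=1}^n\nu_i=0$. The case $\nu=0$ is handled as in Appendix B.4. Otherwise normalize $\|\nu\|=1$, so that $\|\nu\|_1\le\sqrt n$.

**Fluctuations.** Condition on $\mathcal F$ and fix $w\in\mathcal O$. Changing $S_i$ changes $T$ by at most $|\nu_i|+n^{-1/2}$. The squares of these bounds sum to at most $4$. By the bounded differences inequality, the fourth central moment of $T$ is at most an absolute constant.

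Let $F_l$ be the conditional distribution function of $S_l$. Up to an additive constant,

$$\mathbb E[T\mid S_i=s]=\frac1n\sum_l(\nu_i-\nu_l)F_l(s).$$

Each $S_i$ has density at least $c_k$ on $[-1,1]$. Put $\Lambda F=\int_0^1F-\int_{-1}^0F$. Then $\Lambda F_l\ge c_k$, and Cauchy–Schwarz gives $\operatorname{Var}F(S_i)\ge c_k(\Lambda F)^2$ for every bounded $F$. Set $\alpha=n^{-1}\sum_l\Lambda F_l$ and $\alpha'=n^{-1}\sum_l\nu_l\Lambda F_l$. Independence and $\sum_i\nu_i=0$ imply

$$\operatorname{Var}T\ge\sum_i\operatorname{Var}\mathbb E[T\mid S_i]\ge c_k\sum_i(\alpha\nu_i-\alpha')^2\ge c_k\alpha^2.$$

Lemma 10 therefore applies with some $\eta\ge c_k$ that does not depend on $a$ or $\delta$.

**Mean.** Let $Z$ be uniform on $\{\pm1\}^r$, and put $g_u(s)=\mathbb E\psi(s-u^\top Z)-\frac12$. This function is odd and $\|\psi'\|_\infty$-Lipschitz. Let $\hat\pi$ be the empirical law of the inputs restricted to $I\cup J$, and let $\pi_0$ be the uniform law on those coordinates. For $w\in\mathcal W$,

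$$\mathbb E[T\mid\mathcal F]=\frac1n\sum_{i,l}\nu_i\big(\psi(w^\top X_i-w^\top X_l)-\tfrac12\big)=\sum_i\nu_ig_u(w^\top X_i)+\Gamma(w), \tag{16}$$

where

$$\Gamma(w)=\sum_i\nu_i\sum_z\big(\hat\pi(z)-\pi_0(z)\big)\psi(w^\top X_i-w^\top z).$$

The sets $I,J$ are independent of the training inputs and $|I\cup J|\le2r$, so $\mathbb E\|\hat\pi-\pi_0\|_1\le2^r/\sqrt n$. Outside an event of probability at most $1/16$, this distance is at most $2^{r+4}/\sqrt n$. Then $\Gamma$ satisfies the assumptions of Lemma 13 with $K\le C_k$.

**Coefficients.** Set $\delta=0$ and let $a\to0$, so that $v_1\to1$. The integral representation in (14), with $\tau^2=2\sigma^2$, gives

$$\frac{\beta_j}{2a^j}\to\mathsf C_1^2\psi^{(j)}(0)=\pm\frac1\pi\int_0^\infty t^{j-1}\cos^2(t)\,e^{-\sigma^2t^2}\,dt\ne0\qquad(j=3,5,\dots,k),$$

where $\beta_j$ is computed for $g_u$. Fix a sufficiently small $a>0$. By continuity, $\beta(u,g_u)\ge c_k$ for all sufficiently small $\delta$.

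**Conclusion.** With probability at least $1/16$, the event of Lemma 12 and the bound on $\Gamma$ both hold. Suppose, on this event, that $\operatorname{err}(w)<\eta$ throughout $\mathcal W$. Expression (16) is odd in $w$. Comparing $w$ with $-w$ as in Appendix B.4 therefore gives (11), with $g_u$ in place of $g$.

For $n\le d^k$, we have $n/Q\le k^k$. Lemmas 12 and 13 then yield $c_k/\delta\le|\zeta_k|\le C_k$ for all small $\delta$. Fix $\delta$ small enough to make this impossible; the choice depends on neither $n$ nor $d$. Lemma 11 gives $\mathcal R_{\rm rank}(n,d)\ge c_k$ for all $d\ge4(k+2)$. □

## C Limitation

The results concern one selection from an independent pool of fixed size, with a uniform random design and $\sigma>0$. They do not give a regret bound for an adaptive BO loop. They are worst-case over directions, the hard directions in Proposition 9 are sparse, and the constants are not optimized. No claim is made for continuous domains.

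The separation is between classes of estimators, since the values determine their order. It does not cover length scales or output warpings fitted to the same values, expected improvement, or trained neural networks.

Algorithm 1 uses the correct comparison probability $\psi$. We do not prove the same rate for the logistic Pairwise loss or for ListMLE. Theorem 7 treats raw ranks, and its extension to normal scores remains open.
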